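\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\tE}{\mathbb{E}}
\newcommand{\tP}{\mathbb{P}}
\newcommand{\tR}{\mathbb{R}}
\newcommand{\tI}{\mathbb{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_T}

\begin{document}

\title{\bf A Short Proof of the Asymptotic Expansion for Causal Mediation
with Preprocessed Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In neuroimaging, the outcome of a causal analysis is often computed from the
residuals of a regression fitted within each subject. Wang, Nabi and Risk
(2026) gave an asymptotic expansion for a multiply robust mediation estimator
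based on such outcomes. We prove their theorem from one algebraic identity and
one elementary inequality. The proof uses no von Mises expansion,
identification result, bound on the preprocessing bias, or general theorem on
debiased machine learning. It needs fewer hypotheses and gives a rate for the
remainder. We then consider the separate question of whether the leading term
is asymptotically centered. An example shows that the original assumptions do
not ensure this. We prove centering under an explicit additional condition,
which covers smooth outcomes after correctly specified least squares or
cross-fitted preprocessing.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many biomedical outcomes are estimated from repeated measurements on each
subject. Functional connectivity is a typical case. Brain signals are
regressed on head motion, and correlations between the residuals are carried
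into a comparison across subjects. A causal analysis of these correlations has
estimation error at two levels, within subjects and between them.

\citet{qiu} studied inverse probability weighting for derived outcomes, and
\citet{du} developed doubly robust estimators. \citet{wnr}, hereafter WNR,
added a fitted intra-subject regression and a mediator. Their main result,
Theorem~2, expands an augmented inverse probability weighted (AIPW) estimator
as a sample average plus $o_{\tP}(n^{-1/2})$. Their argument identifies an
intermediate causal parameter, takes a von Mises expansion around it, computes
the second order remainder, and quotes results for the empirical process term.
A further lemma on the preprocessing bias leads back to the original parameter.

For observed outcomes, the underlying score is due to \citet{tts}. Its form in
terms of Bayes' rule and sequential regression appears in \citet{zheng} and
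\citet{farbmacher}. The latter prove asymptotic normality by verifying the
hypotheses of the general theorem of \citet{dml}, while \citet{liu} use a von
Mises expansion. The arguments closest to ours are those of \citet{cnss}, who
derive a mixed bias formula for nested regressions, and \citet{cns}, who bound
the error of a debiased score by finite sample moment calculations; see also
\citet{meza} for nested problems. The expectation of our identity
\eqref{eq:identity} is that mixed bias formula. Conditioning on the training
folds is also standard \citep{dml,kbg}.

We make two simplifications. First, the causal parameter occurs on both sides
of the expansion of WNR and cancels. What remains compares two averages of the
same derived outcome, so identification and preprocessing bias play no part.
Second, the difference of the two summands is exactly a sum of four products,
each controlled by the same inequality. The bias and the empirical process
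term therefore need no separate treatment. The only results used without proof
are the Cauchy--Schwarz and Markov inequalities.

Preprocessing does matter for the mean of the leading term, and hence for
confidence intervals. Lemma~1 of WNR asserts in effect that this mean is
$o(n^{-1/2})$. We show that this assertion is false under their assumptions,
and we prove it under an additional condition. The main theorem does not
depend on either result.

Section~\ref{sec:model} describes the model. Section~\ref{sec:est} states the
expansion, Section~\ref{sec:inference} treats centering and normality, and
Section~\ref{sec:disc} discusses the scope of the results. Proofs are in the
Supplement, and Section~\ref{sec:proofmain} is the whole proof of the main
theorem.

\section{Causal Mediation with Intra-subject Processing}
\label{sec:model}

We observe independent copies $O_1,\dots,O_n$ of $O=(A,W,M,X,H)$, whose law
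$\tP$ may change with $n$. We write $\tP h=\int h\,d\tP$,
$\tP_nh=n^{-1}\sum_ih(O_i)$ and $\|h\|_2=(\tP h^2)^{1/2}$. A function fitted
across subjects is held fixed in these integrals.

\subsection{The Hierarchical Model}

The model is that of WNR. The treatment is $A\in\{0,1\}$, the confounders are
$W$, and the mediator is $M$. Each subject has responses
$X\in\tR^{V\times T}$ and nuisance measurements $H\in\tR^{p\times T}$. For
$v=1,\dots,V$, let $f_v$ be the true processing function and let $\hat f_v$ be
its estimate from that subject's own data. The true residuals, fitted
residuals and processing errors are the vectors in $\tR^T$
\[
\eta_v=X_v-f_v(H),\qquad \hat\eta_v=X_v-\hat f_v(H),\qquad
d_v=\eta_v-\hat\eta_v .
\]
The outcome $Y\in\tR^J$ is a functional of the law of the true residuals given
$W$ and the subject's latent factors. A fixed map $\hat g$ gives the derived
outcome $\hat Y=\hat g(\hat\eta)$ and its oracle version
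$\tilde Y=\hat g(\eta)$, both functions of $(X,H)$. Put
$\ip{x}{y}=T^{-1}\sum_tx_ty_t$. For outcomes of cross-product type, $\hat Y$
and $\tilde Y$ depend on the residuals through
$\hat\Sigma_{vv'}=\ip{\hat\eta_v}{\hat\eta_{v'}}$ and
$\tilde\Sigma_{vv'}=\ip{\eta_v}{\eta_{v'}}$, respectively. In potential
outcome notation, the target is
\[
\psi_j(a,a')=\tE[Y_j(a,M(a'))],\qquad a,a'\in\{0,1\}.
\]
Natural direct and indirect effects are contrasts of these quantities.

\subsection{Assumptions}

The following are Assumptions 1--4, 6 and 7 of WNR, respectively. They are
among the hypotheses of their theorem, but we use them only in
Section~\ref{sec:inference}.

\begin{assumption}\label{as:causal}
(Identification). Write $Z=(X,H)$. For all $a,a',m$, we have $M(a)=M$ if
$A=a$, and $Z(a,m)=Z$ if $A=a$ and $M=m$. Every treatment and mediator level
has positive conditional probability. Moreover,
\[
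Z(a,m)\perp A\mid W,\quad Z(a,m)\perp M\mid A,W,\quad
M(a)\perp A\mid W,\quad Z(a,m)\perp M(a')\mid W.
\]
\end{assumption}

For a continuous mediator, positivity refers to its density and the
independences refer to the process $m\mapsto Z(a,m)$.

\begin{assumption}\label{as:oracle}
(Oracle bias).
$\max_j|\tE[\tilde Y_j(a,M(a'))]-\psi_j(a,a')|=o(n^{-1/2})$.
\end{assumption}

\begin{assumption}\label{as:rate}
(Processing rate). The outcome is of cross-product type, and
$\max_v\|\hat f_v-f_v\|_2=O(T^{-\alpha_0})$ for some $\alpha_0\in(0,1/2]$ with
$n^{1/2}T^{-2\alpha_0}\to0$.
\end{assumption}

We read $\|\hat f_v-f_v\|_2^2$ as $\tE\ip{d_v}{d_v}$.

\section{Multiply Robust Estimation}
\label{sec:est}

Fix $a,a',j$ and write $\psi_j=\psi_j(a,a')$. Let $\pi(\cdot\mid W)$ and
$\pi(\cdot\mid M,W)$ be the conditional laws of $A$. Define two regressions
and two weights,
\begin{align*}
b(M,W)&=\tE[\hat Y_j\mid A=a,M,W], &
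\xi(W)&=\tE[b(M,W)\mid A=a',W],\\
\omega&=\frac{\tI(A=a)\,\pi(a'\mid M,W)}{\pi(a\mid M,W)\,\pi(a'\mid W)}, &
\lambda&=\frac{\tI(A=a')}{\pi(a'\mid W)},
\end{align*}
and set
\begin{equation}\label{eq:score}
S=\omega(\hat Y_j-b)+\lambda(b-\xi)+\xi,\qquad \phi_j=S-\psi_j .
\end{equation}
Substituting fitted laws $\hat\pi$ and fitted regressions $\hat b,\hat\xi$
gives $\hat\omega$, $\hat\lambda$ and $\hat S$. The AIPW estimator is
$\hat\psi_j=\tP_n\hat S$. These are the estimator in Equation~(12) of WNR and
the function $\phi_{aa'j}$ in their Theorem~2, with a common factor cancelled
in the first weight.

As in WNR, the inter-subject fits are cross-fitted. The subjects are split
into a fixed number of folds, and the fits evaluated on a fold are computed
from the other folds. The conditions below apply to the fits for each fold.

Our argument rests on the pointwise identity
\begin{equation}\label{eq:identity}
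\hat S-S=(\hat\omega-\omega)(\hat Y_j-b)+(\hat\lambda-\lambda)(b-\xi)
+(\hat b-b)(\hat\lambda-\hat\omega)+(\hat\xi-\xi)(1-\hat\lambda).
\end{equation}
Each term has the form $h\hat r$, where $h$ is an estimation error and
$\hat r$ equals or estimates a function $r$ orthogonal to $h$. The next lemma
bounds the average of any such product.

\begin{lemma}\label{lem:product}
Let $(Z_i)_{i\in I}$ be i.i.d.\ with $|I|\le N$. Let $h,r,\hat r$ be nonrandom
square integrable functions such that $\tE[(hr)(Z_i)]=0$ and
$\|hr\|_2\le B\|h\|_2$. Then
\[
\tE\Big|\frac1N\sum_{i\in I}(h\hat r)(Z_i)\Big|
\le\|h\|_2\big(BN^{-1/2}+\|\hat r-r\|_2\big).
\]
\end{lemma}

\begin{thm}\label{thm:main}
(Theorem 2 of WNR). Suppose the following hold for all $a,a'\in\{0,1\}$ and
$j\le J$.

\noindent(i) (Boundedness). For positive constants $c_0,\dots,c_4$, we have
$\pi(a\mid W),\hat\pi(a\mid W)\in[c_0,1-c_0]$, $|Y_j|,|\hat Y_j|<c_1$,
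$|b|,|\hat b|<c_2$ and $|\xi|,|\hat\xi|<c_3$. The ratio
\[
\frac{\pi(a'\mid M,W)\,\pi(a\mid W)}{\pi(a\mid M,W)\,\pi(a'\mid W)}
\]
and its fitted version are less than $c_4$.

\noindent(ii) (Nuisance rates). With $s_a=\pi(a\mid M,W)\pi(a\mid W)$ and
fitted version $\hat s_a$,
\begin{align*}
\|\hat s_a-s_a\|_2&=O_{\tP}(n^{-\alpha}), &
\|\hat b-b\|_2&=O_{\tP}(n^{-\beta}),\\
\|\hat\pi(a\mid W)-\pi(a\mid W)\|_2&=O_{\tP}(n^{-\gamma}), &
\|\hat\xi-\xi\|_2&=O_{\tP}(n^{-\zeta}),
\end{align*}
for positive exponents such that $\alpha+\beta$, $\beta+\gamma$ and
$\gamma+\zeta$ all exceed $1/2$.

\noindent Then, as $n,T,J\to\infty$,
\begin{equation}\label{eq:expansion}
\hat\psi_j-\psi_j=\tP_n\phi_j+o_{\tP}(n^{-1/2}).
\end{equation}
More precisely, with $\mu=\min(\alpha,\beta,\gamma,\zeta)$, the remainder is
\begin{equation}\label{eq:rate}
O_{\tP}\big(n^{-1/2-\mu}+n^{-\alpha-\beta}+n^{-\beta-\gamma}
+n^{-\gamma-\zeta}\big).
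\end{equation}
\end{thm}

Lemma~\ref{lem:product} and Theorem~\ref{thm:main} are proved in
Section~\ref{sec:proofmain}. The conclusion \eqref{eq:expansion} is exactly
that of WNR. Assumptions~\ref{as:causal}--\ref{as:rate} have been dropped, the
rates need only hold in probability, and the growth of $T$ and $J$ is
unrestricted.

WNR leave the positivity of the exponents implicit in calling them rates of
convergence. It cannot be omitted. If all fits are exact except
$\hat\xi=\xi+1$, so that $\zeta=0$, the remainder is $\tP_n(1-\lambda)$, which
has exact order $n^{-1/2}$.

\section{Centering and Inference}
\label{sec:inference}

The function $\phi_j$ is built from $\hat Y_j$, but the constant subtracted in
\eqref{eq:score} is a mean of $Y_j$. Thus $\tP\phi_j$ need not vanish, here or
in WNR. This mean determines whether the expansion gives valid Wald intervals.

\begin{prop}\label{prop:mean}
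Under Assumption~\ref{as:causal} and the conditions of
Theorem~\ref{thm:main},
\begin{equation}\label{eq:mean}
\tP\phi_j=\tE[\hat Y_j(a,M(a'))]-\psi_j
=\tP[\omega(\hat Y_j-\tilde Y_j)]+\tE[\tilde Y_j(a,M(a'))]-\psi_j .
\end{equation}
If $\sigma_j^2=\operatorname{Var}(\phi_j)$ is bounded away from zero, then
$\sqrt n(\hat\psi_j-\psi_j)/\sigma_j\overset{d}{\to}N(0,1)$ if and only if
$\tP\phi_j=o(n^{-1/2})$.
\end{prop}

By \eqref{eq:mean}, Lemma~1 of WNR says that Assumptions~\ref{as:oracle}
and~\ref{as:rate} imply $\max_j|\tP\phi_j|=o(n^{-1/2})$. The following example
contradicts that lemma and the centered normal limit in their Corollary~2.

\begin{example}\label{ex:counter}
(Overfitting within subjects). Let $T=2n$ and let $W$ be constant. Draw
independently two fair coins $A$ and $M$, a latent factor $U$ uniform on
$[1,2]$, variables $H_1,\dots,H_T$ uniform on $[0,1]$, and a uniformly random
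arrangement $\varepsilon_1,\dots,\varepsilon_T$ of $n$ plus and $n$ minus
signs. For every $v$ put $X_{vt}=U^{1/2}\varepsilon_t$ and $f_v=0$.
Interventions have no effect, and $V$ is arbitrary. Take the outcomes to be
the residual cross moments. Then $Y_j=\tilde Y_j=U$ and $\psi_j=3/2$, and
Assumptions~\ref{as:causal} and~\ref{as:oracle} hold.

Let $\hat f_v$ be the one-nearest-neighbor regression of $X_v$ on $H$,
multiplied by $\delta=T^{-1/3}$. Its error is at most $\sqrt2\,\delta$
everywhere, so Assumption~\ref{as:rate} holds with $\alpha_0=1/3$, even in the
supremum norm. We have $\hat\eta_v=(1-\delta)\eta_v$, so both residual series
have sample mean zero, and $\hat Y_j=(1-\delta)^2U$.

Use the true inter-subject functions as the fits, namely $\pi=1/2$ and
$b=\xi=\frac32(1-\delta)^2$. Conditions (i) and (ii) hold, and
$\hat\psi_j-\psi_j=\tP_n\phi_j$ exactly. However,
\[
\sigma_j^2=\tfrac16(1-\delta)^4\to\tfrac16,\qquad
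\sqrt n\,\tP\phi_j=-\tfrac32\sqrt n\,(2\delta-\delta^2)\to-\infty .
\]
By Chebyshev's inequality, $\sqrt n(\hat\psi_j-\psi_j)\to-\infty$ in
probability.
\end{example}

The proof of Lemma~1 in WNR discards the cross terms $\ip{d_v}{\eta_{v'}}$,
which have order $T^{-\alpha_0}$ in this example. It also transfers a rate
through $\hat g$ by continuity alone. The following condition supplies what
these two steps need.

\begin{condition}\label{cond:extra}
(a) There is a constant $L$ such that, if $j$ corresponds to the pair
$(v,v')$, then
$|\hat Y_j-\tilde Y_j|\le L\sum_{k,l\in\{v,v'\}}
|\hat\Sigma_{kl}-\tilde\Sigma_{kl}|$.
(b) $\max_{v,v'}\tE|\ip{d_v}{\eta_{v'}}|=O(T^{-2\alpha_0})$.
\end{condition}

Part (a) holds for cross moments. It holds for Fisher transformed correlations
if the variances in $\hat\Sigma$ and $\tilde\Sigma$ are bounded away from zero
and the correlations from $\pm1$. These constraints define a convex set on
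which the transformation has bounded gradient.

\begin{prop}\label{prop:center}
Under Assumptions~\ref{as:causal}--\ref{as:rate}, Condition~\ref{cond:extra}
and the conditions of Theorem~\ref{thm:main}, we have
$\max_j|\tP\phi_j|=o(n^{-1/2})$. Moreover, Condition~\ref{cond:extra}(b)
follows from Assumption~\ref{as:rate} in each of the following cases.

\noindent(1) Each $\hat f_v(H)$ is the least squares fit of $X_v$ on a design
matrix that is common to all $v$ and whose column space contains every
$f_v(H)$. Temporal dependence is arbitrary.

\noindent(2) Given subject-level variables $\cU$, the pairs $(X_t,H_t)$ are
i.i.d., with $\tE[\eta_{vt}\mid H_t,\cU]=0$ and
$\tE[\eta_{vt}^2\mid H_t,\cU]\le B^2$ for a constant $B$. The regressions
$\hat f_v:\tR^p\to\tR$ are cross-fitted over a fixed number of time blocks.
\end{prop}

Both propositions are proved in Section~\ref{sec:proofcenter}. The treatment
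of residual products there follows the familiar one in \citet{dml} and
\citet{shah}.

\section{Discussion}
\label{sec:disc}

The expansion of WNR is a property of the inter-subject estimator alone. It
holds for any bounded outcome computed separately for each subject, and
intra-subject processing affects its centering through the single number
\eqref{eq:mean}. Example~\ref{ex:counter} shows that the processing rate in
Assumption~\ref{as:rate} does not make that number negligible. The example is
artificial and does not show that the estimates in their data analysis are
biased. For adaptive learners fitted and evaluated on the same dependent time
series, Condition~\ref{cond:extra}(b) still has to be checked. Like the
original theorem, Theorem~\ref{thm:main} concerns each component separately,
and simultaneous inference requires further conditions.

\begin{thebibliography}{99}

\bibitem[Chernozhukov et~al.(2018)]{dml}
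Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey,
W. and Robins, J. (2018). Double/debiased machine learning for treatment and
structural parameters. \emph{The Econometrics Journal} 21, C1--C68.

\bibitem[Chernozhukov et~al.(2023)]{cns}
Chernozhukov, V., Newey, W.~K. and Singh, R. (2023). A simple and general
debiased machine learning theorem with finite-sample guarantees.
\emph{Biometrika} 110, 257--264.

\bibitem[Chernozhukov et~al.(2026)]{cnss}
Chernozhukov, V., Newey, W.~K., Singh, R. and Syrgkanis, V. (2026). Automatic
debiased machine learning for dynamic treatment effects and general nested
functionals. arXiv:2203.13887, version of July 2026 (first version 2022).

\bibitem[Du et~al.(2025)]{du}
Du, J.-H., Zeng, Z., Kennedy, E.~H., Wasserman, L. and Roeder, K. (2025).
Causal inference for genomic data with multiple heterogeneous outcomes.
\emph{Journal of the American Statistical Association} 120, 2484--2497.

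\bibitem[Farbmacher et~al.(2022)]{farbmacher}
Farbmacher, H., Huber, M., Laff\'ers, L., Langen, H. and Spindler, M. (2022).
Causal mediation analysis with double machine learning. \emph{The Econometrics
Journal} 25, 277--300.

\bibitem[Imai et~al.(2010)]{imai}
Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and
sensitivity analysis for causal mediation effects. \emph{Statistical Science}
25, 51--71.

\bibitem[Kennedy et~al.(2020)]{kbg}
Kennedy, E.~H., Balakrishnan, S. and G'Sell, M. (2020). Sharp instruments for
classifying compliers and generalizing causal effects. \emph{Annals of
Statistics} 48, 2008--2030.

\bibitem[Liu et~al.(2024)]{liu}
Liu, R., Williams, N.~T., Rudolph, K.~E. and D\'iaz, I. (2024). General
targeted machine learning for modern causal mediation analysis.
arXiv:2408.14620.

\bibitem[Meza and Singh(2021)]{meza}
Meza, I. and Singh, R. (2021). Nested nonparametric instrumental variable
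regression. arXiv:2112.14249.

\bibitem[Pearl(2001)]{pearl}
Pearl, J. (2001). Direct and indirect effects. \emph{Proceedings of the 17th
Conference on Uncertainty in Artificial Intelligence}, 411--420.

\bibitem[Qiu et~al.(2023)]{qiu}
Qiu, Y., Sun, J. and Zhou, X.-H. (2023). Unveiling the unobservable: causal
inference on multiple derived outcomes. \emph{Journal of the American
Statistical Association}, published online.

\bibitem[Shah and Peters(2020)]{shah}
Shah, R.~D. and Peters, J. (2020). The hardness of conditional independence
testing and the generalised covariance measure. \emph{Annals of Statistics}
48, 1514--1538.

\bibitem[Tchetgen Tchetgen and Shpitser(2012)]{tts}
Tchetgen Tchetgen, E.~J. and Shpitser, I. (2012). Semiparametric theory for
causal mediation analysis: efficiency bounds, multiple robustness and
sensitivity analysis. \emph{Annals of Statistics} 40, 1816--1845.

\bibitem[van der Vaart(1998)]{vdv}
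van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.

\bibitem[Wang et~al.(2026)]{wnr}
Wang, Z., Nabi, R. and Risk, B.~B. (2026). Causal inference for preprocessed
outcomes with an application to functional connectivity. arXiv:2602.02240.

\bibitem[Zheng and van der Laan(2012)]{zheng}
Zheng, W. and van der Laan, M.~J. (2012). Targeted maximum likelihood
estimation of natural direct effects. \emph{International Journal of
Biostatistics} 8(1).

\end{thebibliography}

\newpage
\appendix
\noindent{\bf\LARGE Supplement}

\section{Derivations and Proofs}

\subsection{The asymptotic expansion}
\label{sec:proofmain}

\textbf{Proof of Lemma~\ref{lem:product}.}
Write $h\hat r=hr+h(\hat r-r)$. The variables $(hr)(Z_i)$ are independent and
centered, so $N^{-1}\sum_{i\in I}(hr)(Z_i)$ has second moment at most
$B^2\|h\|_2^2/N$. By Cauchy--Schwarz, each of the remaining $|I|$ summands has
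mean absolute value at most $\|h\|_2\|\hat r-r\|_2$. \qed

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:main}.}
Since $\hat\psi_j=\tP_n\hat S$ and $\phi_j=S-\psi_j$, the remainder in
\eqref{eq:expansion} is exactly $\tP_n(\hat S-S)$.

\emph{The weights.} The ratio bound in (i) for the pair $(a,1-a)$ gives
$1/\pi(a\mid M,W)\le1+c_4/c_0$. Hence, for both values of $a$, the quantities
$s_a$ and $\pi(a\mid W)$ lie in $[\kappa,1]$, where
$\kappa=c_0^2/(c_0+c_4)$. The same holds for their fitted versions. On this
range,
\[
\omega=\tI(A=a)\frac{s_{a'}\,\pi(a\mid W)}{s_a\,\pi(a'\mid W)^2}
\qquad\text{and}\qquad
\lambda=\frac{\tI(A=a')}{\pi(a'\mid W)}
\]
are bounded Lipschitz functions of these quantities. Write
$e_x=\|\hat x-x\|_2$ for $x=\omega,\lambda,b,\xi$. Then (ii) gives
$e_\omega=O_{\tP}(n^{-\alpha}+n^{-\gamma})$ and
$e_\lambda=O_{\tP}(n^{-\gamma})$.

\emph{The four products.} In \eqref{eq:score}, replace the two weights by
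their estimates. The change is the first two terms of \eqref{eq:identity}.
The coefficients of $b$ and $\xi$ are now $\hat\lambda-\hat\omega$ and
$1-\hat\lambda$, so replacing the regressions gives the last two terms.

Fix a fold $I$ and condition on the other folds, so that the fits are
nonrandom. The four terms of \eqref{eq:identity} are the products $h\hat r$ in
the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{cccll}
h&\hat r&r&\text{form of }h&\text{property of }r\\ \hline
\hat\omega-\omega&\hat Y_j-b&\hat Y_j-b&\tI(A=a)\,q(M,W)&\tE[r\mid A=a,M,W]=0\\
\hat\lambda-\lambda&b-\xi&b-\xi&\tI(A=a')\,q(W)&\tE[r\mid A=a',W]=0\\
\hat b-b&\hat\lambda-\hat\omega&\lambda-\omega&q(M,W)&\tE[r\mid M,W]=0\\
\hat\xi-\xi&1-\hat\lambda&1-\lambda&q(W)&\tE[r\mid W]=0
\end{array}
\]
Here $q$ denotes some function of the indicated arguments. The first two
properties are the definitions of $b$ and $\xi$. The last two hold because
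\[
\tE[\omega\mid M,W]=\frac{\pi(a'\mid M,W)}{\pi(a'\mid W)}
=\tE[\lambda\mid M,W],\qquad \tE[\lambda\mid W]=1 .
\]
Thus $\tP(hr)=0$ in every row, and $|r|\le B$ for a constant $B$ depending
only on $c_0,\dots,c_4$. Applying Lemma~\ref{lem:product} to each row gives
\begin{multline}\label{eq:bound}
\tE\Big[\,\Big|\frac1n\sum_{i\in I}(\hat S-S)(O_i)\Big|\;\Big|\;
(O_i)_{i\notin I}\Big]\\
\le\frac{B}{\sqrt n}(e_\omega+e_\lambda+e_b+e_\xi)
+e_b(e_\omega+e_\lambda)+e_\xi e_\lambda .
\end{multline}
The right side has order \eqref{eq:rate}, which is $o_{\tP}(n^{-1/2})$ by
(ii). By the conditional Markov inequality, the contribution of the fold has
the same order. Summing over the folds proves the theorem. \qed

\medskip\noindent
\textbf{Remark.} WNR mention a Donsker condition as an alternative to
cross-fitting. Its role is to ensure that
$(\tP_n-\tP)(\hat S-S)=o_{\tP}(n^{-1/2})$ whenever
$\|\hat S-S\|_2=o_{\tP}(1)$ \citep[Lemma 19.24]{vdv}. The table covers this
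version too. Each $\hat r$ is bounded, so
$\|\hat S-S\|_2=O_{\tP}(n^{-\mu})$. Each $\tP(hr)$ vanishes, so
$|\tP(\hat S-S)|\le e_b(e_\omega+e_\lambda)+e_\xi e_\lambda$.

\subsection{Centering and asymptotic normality}
\label{sec:proofcenter}

\textbf{Proof of Proposition~\ref{prop:mean}.}
We derive the mediation formula \citep{pearl,imai} in weighted form. For a
bounded function $F$ of $(X,H)$, define $b_F$ and $\xi_F$ as $b$ and $\xi$
with $F$ in place of $\hat Y_j$. The four properties in the table give
\[
\tP(\omega F)=\tP(\omega b_F)=\tP(\lambda b_F)=\tP(\lambda\xi_F)=\tP\xi_F .
\]
By consistency and the first, second and fourth independences in
Assumption~\ref{as:causal},
\[
b_F(m,W)=\tE[F(a,m)\mid W]=\tE[F(a,M(a'))\mid M(a')=m,W].
\]
By consistency and the third independence, the law of $M$ given $A=a'$ and $W$
is that of $M(a')$ given $W$. Integrating over $m$ and then $W$ yields
$\tP(\omega F)=\tE[F(a,M(a'))]$. By monotone convergence, this extends to all
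$F$ for which $F(a,M(a'))$ is integrable. Since
$\tP S=\tP\xi=\tP(\omega\hat Y_j)$, taking $F=\hat Y_j$ and $F=\tilde Y_j$
proves \eqref{eq:mean}.

By Theorem~\ref{thm:main},
\[
\sqrt n(\hat\psi_j-\psi_j)/\sigma_j
=\sqrt n(\tP_n-\tP)\phi_j/\sigma_j+\sqrt n\,\tP\phi_j/\sigma_j+o_{\tP}(1).
\]
The functions $\phi_j$ are uniformly bounded, so the first term tends to
$N(0,1)$ by the Lindeberg central limit theorem. The second term is
nonrandom, and $\sigma_j$ is bounded above and away from zero. The equivalence
follows. \qed

\medskip\noindent
\textbf{Proof of Proposition~\ref{prop:center}.}
From $\hat\eta_v=\eta_v-d_v$ we obtain
\[
\hat\Sigma_{vv'}-\tilde\Sigma_{vv'}
=\ip{d_v}{d_{v'}}-\ip{d_v}{\eta_{v'}}-\ip{d_{v'}}{\eta_v}.
\]
Each term has mean absolute value $O(T^{-2\alpha_0})$, uniformly in $v,v'$.
This follows from Cauchy--Schwarz and Assumption~\ref{as:rate} for the first
term, and from Condition~\ref{cond:extra}(b) for the others. By
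Condition~\ref{cond:extra}(a),
$\max_j\tE|\hat Y_j-\tilde Y_j|=O(T^{-2\alpha_0})=o(n^{-1/2})$. As $\omega$ is
bounded, \eqref{eq:mean} and Assumption~\ref{as:oracle} give the first claim.

In case (1), $d_v=\Pi\eta_v$, where $\Pi$ is the orthogonal projection onto
the column space of the design. Hence
$\ip{d_v}{\eta_{v'}}=\ip{d_v}{d_{v'}}$, which was bounded above.

In case (2), fix a time block $I$ and condition on $\cU$ and the other blocks.
Apply Lemma~\ref{lem:product} to the pairs $(X_t,H_t)$, $t\in I$, with
$N=|I|$, $h=\hat f_v-f_v$ and $r=\hat r=\eta_{v't}$. Removing the conditioning
by Jensen's inequality gives
\[
\tE\Big|\sum_{t\in I}d_{vt}\eta_{v't}\Big|
\le B\Big(\tE\sum_{t\in I}d_{vt}^2\Big)^{1/2}=O(T^{1/2-\alpha_0}).
\]
Dividing by $T$ and summing over the blocks gives
$\tE|\ip{d_v}{\eta_{v'}}|=O(T^{-1/2-\alpha_0})$, uniformly in $v,v'$. This is
$O(T^{-2\alpha_0})$ because $\alpha_0\le1/2$. \qed

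\end{document}
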